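\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,fullpage,mathtools}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Two-Layer Networks Need Superpolynomial Width for Dirichlet Ground States on Every Convex Domain in John Position}
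\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove width lower bounds for two-layer neural networks that approximate high-dimensional Dirichlet eigenfunctions in relative error. The activations and the weights are unrestricted. Let $\Omega\subseteq\R^d$ be any convex domain of unit volume containing a ball of radius $1/3$; every unit-volume convex domain in John position qualifies. We show that networks of width at most $\exp(d^{1/12})$ have relative error $1-o(1)$, in both $L^2$ and $H^1$, on every nonzero function in the span of the first $\exp(d^{2/3})$ eigenfunctions. Hence, on each such domain, the Barron space built from $L^2$-normalized eigenfunctions has no Monte Carlo approximation theorem with constants polynomial in $d$. For the ground state and a fixed relative $L^2$ error, the optimal width is $\exp(\Theta(d^{1/3}\log d))$ on the ball and $\exp(\Theta(d))$ on the hypercube.
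\end{abstract}

\tableofcontents

\section{Introduction}

Neural network solvers such as the Deep Ritz method~\cite{EYu18} are meant for partial differential equations (PDEs) in dimensions where grids are unaffordable. Such a solver can avoid the \emph{curse of dimensionality} only if the solution is close to a network whose size is polynomial in the dimension $d$. For two-layer networks, the standard way to verify this is Barron's theorem~\cite{Barron93}: a function with an integrable weighted Fourier transform is approximated by $k$ neurons at the rate $k^{-1/2}$.

This approach works for elliptic equations on $\R^d$~\cite{CLL21,CHYZ26}, and for Neumann problems and Neumann ground states on the hypercube~\cite{LLW21,LL22}. Chen and Huang~\cite{CH25} applied it to the Dirichlet problem
\begin{equation}\label{eq:pde}
-\nabla\cdot(A(x)\nabla u)+c(x)u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
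\end{equation}
on $\Omega=(0,1)^d$. They expand $f$ in the Dirichlet eigenfunctions $\prod_i\sin(\pi\ell_ix_i)$ and reach absolute $H^1$ error $\varepsilon$ with width $\mathcal O(d^{C|\log\varepsilon|})$. For other domains they suggest a Barron space built from the Dirichlet eigenfunctions of the domain, and they leave its approximation theory open.

The eigenfunctions just mentioned have $L^2$ norm $2^{-d/2}$. Data of bounded sine-Barron norm therefore produce solutions of size $\mathcal O(2^{-d/2})$, and the zero network has absolute error $\varepsilon$ once $d$ exceeds a multiple of $|\log\varepsilon|$. In high dimensions the informative quantity is the \emph{relative} error. It is also the natural quantity for eigenvalue problems. We are led to the following question:
\begin{quote}
\emph{On which domains can two-layer networks of polynomial width approximate the low Dirichlet eigenfunctions, and the solutions they generate, with small relative error?}
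\end{quote}
We show that no convex domain has this property unless it is very thin.

\subsection{Contributions}\label{sec:contrib}

A convex domain is in \emph{John position} if its inscribed ellipsoid of largest volume is a ball. Balls, cubes, regular simplices and $\ell^p$ balls are examples, and every bounded convex domain has a linear image in this position. The precise versions of the next statement are in Section~\ref{sec:results}.

\begin{theorem}[Main Results, Informal Version]
Consider two-layer networks with arbitrary activations and weights, and let $d\to\infty$.
\begin{enumerate}[(1)]
\item On every convex domain in John position, networks of width at most $\exp(d^{1/12})$ are asymptotically orthogonal, in $L^2$ and in $H^1$, to the whole span of the first $\exp(d^{2/3})$ Dirichlet eigenfunctions.
\item On the ball, the least width that approximates the ground state with a fixed relative $L^2$ error in $(0,1)$ is $\exp(\Theta(d^{1/3}\log d))$.
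\item On the hypercube, every Dirichlet problem covered by~\cite{CH25} needs width $e^{\Omega(d)}$ for a fixed relative $H^1$ error in $(0,1)$, provided the bounds on the coefficients are independent of $d$ and $f$ satisfies the nondegeneracy condition~\eqref{eq:Gamma}.
\end{enumerate}
\end{theorem}

Part (1) is the principal result. Its proof uses no formula for the eigenfunctions and no symmetry or smoothness of the domain. Let $u$ have Rayleigh quotient close to the first eigenvalue $\lambda_1$, and measure lengths in units of the wavelength $\lambda_1^{-1/2}$. There are three steps.
\begin{enumerate}[Step 1.]
\item We show that Cheeger's inequality is almost an equality on $\Omega$. This forces $|\nabla u|\approx|u|$, from which we deduce that most of the mass of $u$ lies many wavelengths away from the boundary; see Lemma~\ref{lem:layer}.
\item We prove an uncertainty principle with dimension-free constants. It shows that $\widehat u$ concentrates near the unit sphere and gives very little mass to any cone around a single direction there; see Lemma~\ref{lem:spread}.
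\item Given a network, we construct a Fourier multiplier that vanishes along its weight directions, changes $u$ only slightly, and enlarges supports by less than the distance found in Step~1. This yields a function close to $u$ and exactly orthogonal to the network; see Proposition~\ref{prop:key}.
\end{enumerate}
Because the orthogonality in Step~3 is exact, the size of the weights plays no role.

\begin{example}
Let $-\Delta u+u=\prod_i\sin(\pi x_i)$ in $(0,1)^d$, with zero boundary values. The forcing term has sine-Barron norm $2$ in every dimension. By Theorem~\ref{thm:cube}, a two-layer network with relative $H^1$ error at most $1/2$ has at least $e^{d/18}/4$ neurons. For $d=500$ this is more than $10^{11}$.
\end{example}

\subsection{Related Work}

Dirichlet conditions are known to obstruct Barron \emph{regularity}. Wojtowytsch~\cite{Woj26} shows that harmonic functions with Barron boundary values need not be Barron functions, although on half-spaces and planar rectangles they have approximants of logarithmic norm. Positive results for Dirichlet problems are available for other architectures. Grohs and Herrmann~\cite{GH22} use deep networks, and Yu, Guo and Ming~\cite{YGM24} multiply a two-layer network on the hypercube by a cutoff function. Our lower bounds do not apply to those architectures.

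Lower bounds on width come mainly from the study of depth separation. Eldan and Shamir~\cite{ES16} and Venturi et al.~\cite{VJOB22} allow unrestricted weights and use heavy-tailed measures on $\R^d$. Daniely~\cite{Dan17} and Safran, Reichman and Valiant~\cite{SRV25} use compact domains and bound the weights. The closest work is that of Zhu and Ren~\cite{ZR26}, who prove an exponential bound for arbitrary sums of ridge functions under the uniform measure on a cube; their Table~1 surveys related bounds, including one on a ball. In these works the target and the measure are chosen together so that explicit computations are possible. Here the domain is a general convex body, and the target is determined by the PDE.

We use several ideas from earlier work. The comparison of $\widehat u$ with the lines that carry the spectrum of a network comes from~\cite{ES16}. The annihilation of ridge functions by differential operators is classical~\cite{Pin15}. The control of supports through the wave equation follows Cheeger, Gromov and Taylor~\cite{CGT82}. Lemma~\ref{lem:cheeger} is a reverse Cheeger inequality in the spirit of Buser~\cite{Bus82}; see Ftouhi~\cite{Fto21} for the convex setting. For the hypercube we use a variant of the rank test and binomial expansion of~\cite[Section~2.2]{ZR26}.

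\subsection{Organization}

Section~\ref{sec:setting} fixes the class of networks and states the results. Section~\ref{sec:proofs} carries out the three steps and then treats the ball and the hypercube. Section~\ref{sec:conclusion} lists what remains open. The corollaries are derived in Appendix~\ref{sec:app}.

\section{Two-Layer Networks and Main Results}\label{sec:setting}

Throughout, $d\ge2$ and $\Omega\subseteq\R^d$ is open, bounded and convex, with inradius $r$. Its Dirichlet eigenvalues are $\lambda_1<\lambda_2\le\cdots$, with $L^2$-orthonormal eigenfunctions $\varphi_1>0,\varphi_2,\dots$. Norms and inner products without a subscript are those of $L^2$. We write $B_t$ for the open ball of radius $t$ about the origin. The letter $C$ denotes absolute constants, which may change between occurrences.

\subsection{Networks and Correlations}

\begin{definition}[Two-Layer Networks]
For $k\ge1$, the class $\CN_k$ consists of all $N\in L^2(\Omega)$ of the form
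\[
N(x)=\sum_{j=1}^kg_j(w_j\cdot x),
\]
where $|w_j|=1$ and $g_j$ is a locally integrable real function on the interval $\{w_j\cdot x:x\in\Omega\}$.
\end{definition}

Biases, output weights and the lengths of the inner weights are absorbed into the $g_j$. In particular, $\CN_k$ contains all cosine and ReLU networks of width $k$.

\begin{definition}[Correlation]
For $0\ne u\in H_0^1(\Omega)$, let $\Cor_k(u)$ be the least $\epsilon\in[0,1]$ such that
\begin{align*}
|(u,N)|&\le\epsilon\|u\|\|N\|&&\text{for all }N\in\CN_k,\\
|(\nabla u,\nabla N)|&\le\epsilon\|\nabla u\|\|\nabla N\|&&\text{for all }N\in\CN_k\cap H^1(\Omega).
\end{align*}
\end{definition}

This number is unchanged by translations and dilations of the domain. By the Cauchy--Schwarz inequality, the two bounds imply the same bound for the $H^1$ inner product. Consequently, for $X=L^2(\Omega)$ and for $X=H^1(\Omega)$,
\begin{equation}\label{eq:error}
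\|u-N\|_X^2\ge\bigl(1-\Cor_k(u)^2\bigr)\|u\|_X^2\qquad\text{for all }N\in\CN_k\cap X.
\end{equation}
When $\Cor_k(u)$ is small, no network of width $k$ does much better than the zero function.

\begin{definition}[Near Ground States]
A nonzero $u\in H_0^1(\Omega)$ is an \emph{$\eta$-ground state} if $\|\nabla u\|^2\le(1+\eta)\lambda_1\|u\|^2$.
\end{definition}

The shape of $\Omega$ enters only through the scale-invariant number
\[
\kappa\coloneqq\lambda_1r^2 .
\]
It equals $\pi^2d/4$ for a cube, is asymptotic to $d^2/4$ for a ball, and stays bounded for a very thin slab.

\subsection{Main Lower Bounds}\label{sec:results}

\begin{theorem}[Main Result 1]\label{thm:main}
Let $\Omega$ be a bounded convex domain, and suppose that $\kappa^{-1/3}\le\eta\le1/4$. Then every $\eta$-ground state $u$ and every $k\ge1$ satisfy
\[
\Cor_k(u)\le C\eta^{1/4}\Bigl(1+\frac{\log k}{\log(1/\eta)}\Bigr).
\]
\end{theorem}

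Taking $\eta=\kappa^{-1/3}$ shows that, for large $\kappa$, approximating $\varphi_1$ with relative error $1/2$ requires $\log k\ge C^{-1}\kappa^{1/12}\log\kappa$. We have not optimized $C$, and the theorem should be read asymptotically. The following condition turns it into a statement about the dimension.

\begin{assumption}[Geometry of the Domain]\label{ass}
The convex domain $\Omega$ has volume $1$ and inradius $r\ge1/3$.
\end{assumption}

Every convex domain in John position satisfies Assumption~\ref{ass} after a dilation. Indeed, by Ball's theorem~\cite{Ball91} its volume is at most that of the regular simplex with the same inradius, which is $r^dd^{d/2}(d+1)^{(d+1)/2}/d!\le(er)^d$.

\begin{corollary}[Dirichlet Problems]\label{cor:pde}
Suppose that Assumption~\ref{ass} holds, and let $0<\alpha\le1/3$. Let $E$ be the span of the $\varphi_j$ with $j\le\exp(d^{1-\alpha})$, and let $V$ be measurable with $0\le V\le d^{1-\alpha}$. Let $u$ be any of the following, always with zero boundary values:
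\begin{enumerate}[(1)]
\item a nonzero element of $E$;
\item the solution of $-\Delta u+Vu=f$, where $0\ne f\in E$;
\item the ground state of $-\Delta+V$;
\item the solution of the heat equation with initial value $1$, at a time $t\ge d^\alpha$.
\end{enumerate}
Then $\Cor_k(u)\le C/(\alpha\log d)$ for all $k\le\exp(d^{\alpha/4})$.
\end{corollary}

For $g=\sum_ja_j\varphi_j$, define the domain-adapted Barron norm $\|g\|_{\CB^2(\Omega)}\coloneqq\sum_j(1+\lambda_j)|a_j|$.

\begin{corollary}[Domain-Adapted Barron Spaces]\label{cor:barron}
Suppose that Assumption~\ref{ass} holds and that $d\ge C$. If
\[
\inf_{N\in\CN_k}\|g-N\|\le\frac{M\|g\|_{\CB^2(\Omega)}}{\sqrt k}\qquad\text{for all $g$ and all $k\ge1$},
\]
then $M\ge\exp(d^{1/12}/3)$.
\end{corollary}

Thus the open problem in~\cite[Section~4]{CH25} has a negative answer on each of these domains, if the eigenfunctions are normalized in $L^2$ and the constant is required to be polynomial in $d$. We make no claim about absolute errors for eigenfunctions normalized in $L^\infty$.

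The next result shows that a stretched exponential is the correct form for a bound valid on all these domains.

\begin{theorem}[Main Result 2]\label{thm:ball}
Let $\Omega$ be a ball and let $0<\varepsilon<1$. Let $k_\varepsilon$ be the least $k$ for which some $N\in\CN_k$ satisfies $\|\varphi_1-N\|\le\varepsilon$. There are $c_\varepsilon,C_\varepsilon>0$, depending only on $\varepsilon$, such that for all sufficiently large $d$,
\[
c_\varepsilon\,d^{1/3}\log d\le\log k_\varepsilon\le C_\varepsilon\,d^{1/3}\log d.
\]
The upper bound is attained by cosine networks.
\end{theorem}

On the hypercube the bound becomes exponential and extends beyond the bottom of the spectrum. For $\ell\in\{1,2,\dots\}^d$, let $S_\ell(x)=\prod_i\sin(\pi\ell_ix_i)$. As in~\cite{CH25}, the sine-Barron norm of $g=\sum_\ell a_\ell S_\ell$ is $\|g\|_{\CB_s^n}=\sum_\ell|a_\ell|(1+\pi^n|\ell|^n)$. We write $H^{-1}$ for the dual of $H_0^1(\Omega)$ equipped with the full $H^1$ norm.

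\begin{theorem}[Main Result 3]\label{thm:cube}
Let $\Omega=(0,1)^d$.
\begin{enumerate}[(1)]
\item For every $\ell$ and $k$, we have $\Cor_k(S_\ell)\le\sqrt{3k}\,e^{-d/36}$.
\item Let $u$ solve~\eqref{eq:pde} under Assumptions~2.1 and~2.5 of~\cite{CH25}. Thus $A$ is symmetric, its eigenvalues and the values of $c$ lie in an interval $[a_-,a_+]\subset(0,\infty)$, and the Barron norms $\ell_A,\ell_c$ of the coefficients defined there are finite. Suppose that $0\ne f\in\CB_s^0$ satisfies
\begin{equation}\label{eq:Gamma}
\Gamma\coloneqq\frac{2^{-d/2}\|f\|_{\CB_s^0}}{\|f\|_{H^{-1}}}\le e^{d/200}.
\end{equation}
Then every $N\in\CN_k\cap H^1(\Omega)$ with $k\le e^{d/200}$ satisfies
\[
\|u-N\|_{H^1}\ge\bigl(1-C_1e^{-c_1d/\log d}\bigr)\|u\|_{H^1},
\]
where $c_1,C_1>0$ depend only on $a_\pm$ and on upper bounds for $\ell_A$ and $\ell_c$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:cube}
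Condition~\eqref{eq:Gamma} is mild: if $f$ is a combination of $p$ modes with $|\ell|\le R$, then $\Gamma\le2\sqrt{p(1+\pi^2R^2)}$. Each $S_\ell$ is a cosine network of width $2^{d-1}$, so its optimal width is $\exp(\Theta(d))$. In contrast, a ReLU network with two hidden layers and $\mathcal O(d^3/\varepsilon^2)$ neurons approximates the ground state of the hypercube with relative $L^2$ error $\varepsilon$; see Appendix~\ref{sec:deep}.
\end{remark}

\section{Proof of the Main Results}\label{sec:proofs}

In Steps~1--3 we work under the hypotheses of Theorem~\ref{thm:main}. After translating, dilating and normalizing, we have
\begin{equation}\label{eq:norm}
\lambda_1=1,\qquad B_r\subseteq\Omega,\qquad r^{-2/3}\le\eta\le\tfrac14,\qquad\|u\|=1,\qquad1\le\|\nabla u\|^2\le1+\eta.
\end{equation}
We extend $u$ by zero to $\R^d$. Convexity gives $\Omega+B_L\subseteq(1+L/r)\Omega$ for every $L>0$, and hence
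\begin{equation}\label{eq:thick}
\lambda_1(\Omega+B_L)\ge(1+L/r)^{-2}\ge1-2L/r.
\end{equation}
So the domain can be thickened by many wavelengths with almost no change in its first eigenvalue. Steps~1 and~2 both rest on this fact.

\subsection{Step 1: The Mass near the Boundary}

Let $h$ be the Cheeger constant of $\Omega$, that is, the infimum of $P(F)/|F|$ over sets $F\subseteq\Omega$ of positive measure, where $P$ is the perimeter in $\R^d$. The coarea formula gives
\begin{equation}\label{eq:coarea}
\int_\Omega|\nabla w|\dd x\ge h\int_\Omega|w|\dd x\qquad\text{for all }w\in W_0^{1,1}(\Omega).
\end{equation}

\begin{lemma}\label{lem:cheeger}
We have $h\ge2-14r^{-2/3}$.
\end{lemma}

\begin{proof}
By a theorem of Alter and Caselles~\cite{AC09}, the Cheeger constant of a bounded convex domain is attained by a convex set $K$. Let $v(t)=|K+B_t|$. This is a polynomial with nonnegative coefficients, and $a(t)\coloneqq v'(t)$ is the surface area of $K+B_t$. By the general Brunn--Minkowski theorem~\cite[Theorem~7.4.5]{Sch14}, both $v^{1/d}$ and $a^{1/(d-1)}$ are concave on $[0,\infty)$. In particular $v$ and $a$ are log-concave. Thus $b\coloneqq a'/a$ is nonincreasing, and
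\[
0\le b\le b(0)\le\frac{a(0)}{v(0)}=h.
\]

Let $\zeta(t)=\sin(\pi t/L)$. Define $\psi(x)=\zeta(t)a(t)^{-1/2}$ when $t=\dist(x,K)\le L$, and $\psi(x)=0$ otherwise. Then $\psi\in H_0^1(\Omega+B_L)$ and $\|\psi\|^2=\int_0^L\zeta^2\dd t$. An integration by parts gives
\[
\|\nabla\psi\|^2=\int_0^L\Bigl(\zeta'-\frac b2\zeta\Bigr)^2\dd t
=\int_0^L\Bigl[(\zeta')^2+\Bigl(\frac{b'}2+\frac{b^2}4\Bigr)\zeta^2\Bigr]\dd t
\le\Bigl(\frac{\pi^2}{L^2}+\frac{h^2}4\Bigr)\|\psi\|^2.
\]
Comparing with~\eqref{eq:thick} for $L=2r^{1/3}$ yields $h^2/4\ge1-7r^{-2/3}$. The claim follows because $\sqrt y\ge y$ on $[0,1]$.
\end{proof}

For $x\in\Omega$ let $\rho(x)=\dist(x,\partial\Omega)$, and set
\[
m(\delta)\coloneqq\int_{\{\rho<\delta\}}u^2\dd x.
\]

\begin{lemma}\label{lem:layer}
For every $\delta>0$,
\[
m(\delta)\le54\,\delta^2\sqrt\eta
\qquad\text{and}\qquad
\int_{\{\rho<\delta\}}|\nabla u|^2\dd x\le2m(\delta)+30\eta.
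\]
\end{lemma}

\begin{proof}
Apply~\eqref{eq:coarea} to $u^2$. By Lemma~\ref{lem:cheeger} and~\eqref{eq:norm},
\[
\int_\Omega(|\nabla u|-|u|)^2\dd x=\|\nabla u\|^2+1-\int_\Omega|\nabla(u^2)|\dd x\le2+\eta-h\le15\eta.
\]
This implies the second assertion. By the Cauchy--Schwarz inequality, it also gives
\begin{equation}\label{eq:equi}
\int_\Omega\bigl||\nabla u|^2-u^2\bigr|\dd x\le\sqrt{15\eta}\,(\|\nabla u\|+1)\le9\sqrt\eta.
\end{equation}

Let $F=1+(\delta-\rho)_+^2/(2\delta^2)$. Then $1\le F\le3/2$ and $|\nabla F|\le\delta^{-1}\mathbf 1_{\{\rho<\delta\}}$. Since $u\sqrt F\in H_0^1(\Omega)$ and $\lambda_1=1$,
\begin{equation}\label{eq:weighted}
0\le\|\nabla(u\sqrt F)\|^2-\|u\sqrt F\|^2
=\int_\Omega\Bigl[F(|\nabla u|^2-u^2)+\frac12\nabla(u^2)\cdot\nabla F+\frac{u^2|\nabla F|^2}{4F}\Bigr]\dd x.
\end{equation}
The first term integrates to at most $\frac{27}2\sqrt\eta$ by~\eqref{eq:equi}, and the third to at most $m(\delta)/(4\delta^2)$.

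For the second term, note that $\rho$ is concave because $\Omega$ is convex. Hence $\int_\Omega\nabla w\cdot\nabla\rho\dd x\ge0$ for every nonnegative $w\in W_0^{1,1}(\Omega)$. Since $|\nabla\rho|=1$ almost everywhere,
\[
\int_\Omega\nabla(u^2)\cdot\nabla F\dd x
=-\frac1{\delta^2}\int_\Omega\nabla\bigl((\delta-\rho)_+u^2\bigr)\cdot\nabla\rho\dd x-\frac{m(\delta)}{\delta^2}
\le-\frac{m(\delta)}{\delta^2}.
\]
Inserting the three bounds into~\eqref{eq:weighted} gives $m(\delta)/(4\delta^2)\le\frac{27}2\sqrt\eta$.
\end{proof}

\subsection{Step 2: The Distribution of Frequencies}

We use the unitary Fourier transform, normalized so that $D=-i\nabla$ has symbol $\xi$.

\begin{lemma}[Uncertainty Principle]\label{lem:up}
Let $v\in L^2(\R^d;\mathbb C)$ vanish outside $\Omega$. For every $\xi_0\in\R^d$ and $0<\gamma\le1$,
\[
\int_{\{|\xi-\xi_0|^2\le1-\gamma\}}|\widehat v|^2\dd\xi\le4\exp\bigl(-r\gamma^{3/2}/3\bigr)\|v\|^2.
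\]
\end{lemma}

\begin{proof}
Multiplying $v$ by $e^{-i\xi_0\cdot x}$ preserves its support, so we may take $\xi_0=0$. Put $L=\gamma r/4$ and $\mu=\sqrt{1-\gamma/2}$. By~\eqref{eq:thick}, $\lambda_1(\Omega+B_L)\ge\mu^2$.

Consider the equation $\partial_t^2W=\Delta W+\mu^2W$ on $\R^d$, with $W(0)=0$ and $\partial_tW(0)=v$. The function $w=W(L)$ satisfies
\[
\widehat w(\xi)=\frac{\sin\bigl(L\sqrt{|\xi|^2-\mu^2}\bigr)}{\sqrt{|\xi|^2-\mu^2}}\,\widehat v(\xi),
\]
so $w\in H^1(\R^d)$. By finite speed of propagation, $w$ is supported in the closure of the convex set $\Omega+B_L$. Hence $w\in H_0^1(\Omega+B_L)$, and
\begin{align*}
0&\le\int_{\R^d}(|\xi|^2-\mu^2)|\widehat w|^2\dd\xi\\
&=\int_{|\xi|>\mu}\sin^2\bigl(L\sqrt{|\xi|^2-\mu^2}\bigr)|\widehat v|^2\dd\xi
-\int_{|\xi|<\mu}\sinh^2\bigl(L\sqrt{\mu^2-|\xi|^2}\bigr)|\widehat v|^2\dd\xi.
\end{align*}
Using $\sin^2\le1$ and $\cosh^2=1+\sinh^2$, we obtain
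\[
\int_{|\xi|<\mu}\cosh^2\bigl(L\sqrt{\mu^2-|\xi|^2}\bigr)|\widehat v|^2\dd\xi\le\|v\|^2.
\]
When $|\xi|^2\le1-\gamma$, the weight is at least $\frac14\exp(2L\sqrt{\gamma/2})\ge\frac14\exp(r\gamma^{3/2}/3)$.
\end{proof}

Let $\nu$ be the probability measure $|\widehat u|^2\dd\xi$. Write $\xi^\circ=\xi/|\xi|$, and set
\[
\theta\coloneqq\eta^{1/4},\qquad G\coloneqq\bigl\{\xi:\bigl||\xi|^2-1\bigr|\le\theta^2/4\bigr\}.
\]

\begin{lemma}\label{lem:spread}
We have
\begin{equation}\label{eq:shell}
\int_{\R^d}\bigl||\xi|^2-1\bigr|\dd\nu\le17\eta,\qquad\nu(\R^d\setminus G)\le68\sqrt\eta.
\end{equation}
Moreover, for every integer $n$ with $1\le n\le\eta^{-1/2}$,
\begin{equation}\label{eq:angles}
\int_G\int_G(\xi^\circ\cdot\zeta^\circ)^{2n}\dd\nu(\xi)\dd\nu(\zeta)\le C\eta^{n/2}.
\end{equation}
\end{lemma}

\begin{proof}
\noindent\textbf{The radial estimate.}
By Lemma~\ref{lem:up} with $\xi_0=0$,
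\[
\int(1-|\xi|^2)_+\dd\nu=\int_0^1\nu\{|\xi|^2\le1-\gamma\}\dd\gamma
\le4\int_0^\infty e^{-r\gamma^{3/2}/3}\dd\gamma\le8r^{-2/3}\le8\eta.
\]
Also $\int(|\xi|^2-1)\dd\nu\le\eta$ by~\eqref{eq:norm}. The identity $|y|=y+2(-y)_+$ gives the first bound in~\eqref{eq:shell}, and Markov's inequality gives the second.

\medskip
\noindent\textbf{The angular estimate.}
Fix a unit vector $\omega$. Since $\theta^2\le1/2$, every $\xi\in G$ has $|\xi|\ge7/8$. If in addition $\xi^\circ\cdot\omega>\theta$, then
\[
|\xi-\theta\omega|^2\le1+\frac{\theta^2}4-\frac74\theta^2+\theta^2=1-\frac{\theta^2}2.
\]
Apply Lemma~\ref{lem:up} with $\xi_0=\pm\theta\omega$ and $\gamma=\theta^2/2$. As $r\ge\theta^{-6}$, we find
\[
\nu\{\xi\in G:|\xi^\circ\cdot\omega|>\theta\}\le8e^{-r\theta^3/9}\le8e^{-\theta^{-3}/9}.
\]
The double integral in~\eqref{eq:angles} is therefore at most $\theta^{2n}+8e^{-\theta^{-3}/9}$. For $n\le\theta^{-2}$,
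\[
\theta^{-2n}e^{-\theta^{-3}/9}\le\exp\bigl(2\theta^{-2}\log(1/\theta)-\theta^{-3}/9\bigr)\le C.
\]
Since $\theta^{2n}=\eta^{n/2}$, this proves~\eqref{eq:angles}.
\end{proof}

\subsection{Step 3: Annihilating the Network}

\begin{lemma}\label{lem:ann}
Let $N\in\CN_k$ have directions $w_1,\dots,w_k$. If $Q$ is a homogeneous polynomial of positive degree with $Q(w_j)=0$ for all $j$, then $Q(\partial)N=0$ and $Q(\partial)\partial_iN=0$ as distributions in $\Omega$, for every $i$.
\end{lemma}

\begin{proof}
It suffices to treat one term $g_j(w_j\cdot x)$. Rotate so that $w_j=e_1$. Every monomial of $Q$ then contains one of the variables $\xi_2,\dots,\xi_d$, so $Q(\partial)$ annihilates any function of $x_1$. Finally, $\partial_i$ commutes with $Q(\partial)$.
\end{proof}

\begin{proposition}\label{prop:key}
For every $k\ge1$ and every integer $n$ with $1\le n\le\eta^{-1/2}$,
\[
\Cor_k(u)^2\le C\bigl(m(4n)+\sqrt\eta+\sqrt k\,\eta^{n/4}\bigr).
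\]
\end{proposition}

\begin{proof}
Fix $N\in\CN_k$, with directions $w_1,\dots,w_k$. Let $\Pi$ be the orthogonal projection of $(\R^d)^{\otimes n}$ onto the span of the tensors $w_j^{\otimes n}$. Its rank is at most $k$. The polynomial
\[
Q(\xi)\coloneqq|\xi|^{2n}-|\Pi\xi^{\otimes n}|^2
\]
is homogeneous of degree $2n$ and vanishes at every $w_j$. Define the even multiplier
\[
\sigma(\xi)\coloneqq Q(\xi)\Bigl(\frac{\sin(\pi|\xi|/2)}{|\xi|}\Bigr)^{2n}
=\sin^{2n}(\pi|\xi|/2)\,\bigl(1-|\Pi(\xi^\circ)^{\otimes n}|^2\bigr).
\]
It satisfies $0\le\sigma\le1$.

We treat the two inner products together. Let $(U,Z)$ be either $(u,N)$ or, when $N\in H^1(\Omega)$, the pair $(\nabla u,\nabla N)$. Put
\[
U_0\coloneqq U\mathbf 1_{\{\rho\ge4n\}},\qquad\Phi\coloneqq\sigma(D)U_0.
\]

\medskip
\noindent\textbf{The function $\Phi$ is orthogonal to $Z$.}
The operator $\sin(\pi|D|/2)/|D|$ is the wave propagator at time $\pi/2$. It gains one derivative and enlarges supports by at most $\pi/2$. Therefore
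\[
\Psi\coloneqq\bigl(\sin(\pi|D|/2)/|D|\bigr)^{2n}U_0
\]
belongs to $H^{2n}(\R^d)$ and is supported in $\{\rho\ge(4-\pi)n\}$, a compact subset of $\Omega$. We have $\Phi=(-1)^nQ(\partial)\Psi$. Mollifying $\Psi$ and applying Lemma~\ref{lem:ann} gives $(\Phi,Z)=0$. Since $\|U\|\ge1$, it follows that
\begin{equation}\label{eq:dual}
|(U,Z)|=|(U-\Phi,Z)|\le\|U-\Phi\|\,\|U\|\,\|Z\|.
\end{equation}

\medskip
\noindent\textbf{The multiplier is close to $1$ on average.}
First,
\[
1-\sin^{2n}(\pi|\xi|/2)\le n\cos^2(\pi|\xi|/2)\le\frac{\pi^2n}4(|\xi|-1)^2\le\frac{\pi^2n}4\bigl||\xi|^2-1\bigr|.
\]
By~\eqref{eq:shell}, the $\nu$-integral of the left side is at most $Cn\eta\le C\sqrt\eta$.

Next, consider the matrix $M=\int_G(\xi^\circ)^{\otimes n}\bigl((\xi^\circ)^{\otimes n}\bigr)^{\!\top}\dd\nu$. Its squared Hilbert--Schmidt norm is the double integral in~\eqref{eq:angles}. Hence
\[
\int_G|\Pi(\xi^\circ)^{\otimes n}|^2\dd\nu=\tr(\Pi M)\le\|\Pi\|_{\mathrm{HS}}\|M\|_{\mathrm{HS}}\le C\sqrt k\,\eta^{n/4}.
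\]
The complement of $G$ contributes at most $68\sqrt\eta$. Altogether,
\begin{equation}\label{eq:sigma}
\int_{\R^d}(1-\sigma)\dd\nu\le C\bigl(\sqrt\eta+\sqrt k\,\eta^{n/4}\bigr).
\end{equation}

\medskip
\noindent\textbf{The function $\Phi$ is close to $U$.}
Write $U-\Phi=(1-\sigma(D))U+\sigma(D)(U-U_0)$. The measure $|\widehat U|^2\dd\xi$ is either $\nu$ or $|\xi|^2\nu$. In both cases~\eqref{eq:shell} gives
\[
\|(1-\sigma(D))U\|^2\le\int_{\R^d}(1-\sigma)\dd\nu+17\eta.
\]
By Lemma~\ref{lem:layer}, $\|\sigma(D)(U-U_0)\|^2\le\|U-U_0\|^2\le2m(4n)+30\eta$. These two bounds, together with~\eqref{eq:sigma} and~\eqref{eq:dual}, prove the proposition.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Choose $n=2+\lceil2\log k/\log(1/\eta)\rceil$, so that $\sqrt k\,\eta^{n/4}\le\sqrt\eta$. It suffices to show that $\Cor_k(u)\le Cn\eta^{1/4}$. This is trivial if $n>\eta^{-1/4}$. Otherwise Proposition~\ref{prop:key} applies, and Lemma~\ref{lem:layer} gives $\Cor_k(u)^2\le Cn^2\sqrt\eta$.
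\end{proof}

\subsection{The Ball}

For a ball, $\sqrt\kappa$ is the first positive zero of the Bessel function $J_{d/2-1}$. By~\cite[Section~10.21(vii)]{DLMF},
\begin{equation}\label{eq:bessel}
\kappa=\frac{d^2}4+\mathcal O(d^{4/3}).
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ball}}]
\noindent\textbf{The lower bound.}
Use the normalization~\eqref{eq:norm} with $\Omega=B_r$, $u=\varphi_1$ and $\eta=\kappa^{-1/3}$. Thus $\eta$ is of order $d^{-2/3}$. We first improve Lemma~\ref{lem:layer}. Regard $u$ as a function of $t=|x|$, and let $w(t)=t^{(d-1)/2}u(t)$. For $d\ge3$, integration by parts and the one-dimensional Hardy inequality give
\[
\int_0^r(u')^2t^{d-1}\dd t
=\int_0^r\Bigl[(w')^2+\frac{(d-1)(d-3)}{4t^2}w^2\Bigr]\dd t
\ge\int_0^r\Bigl[\frac1{4(r-t)^2}+\frac{(d-1)(d-3)}{4r^2}\Bigr]w^2\dd t.
\]
Hence $1\ge m(\delta)/(4\delta^2)+(d-1)(d-3)/(4\kappa)$. By~\eqref{eq:bessel}, $m(\delta)\le C\delta^2\eta$.

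Fix $0<\tau\le1$ and let $n=\lfloor\tau\eta^{-1/2}\rfloor$, which is positive for large $d$. For $k\le\eta^{-n/4}$, Proposition~\ref{prop:key} gives
\[
\Cor_k(\varphi_1)^2\le C\bigl(\tau^2+\sqrt\eta+\eta^{n/8}\bigr).
\]
This is less than $1-\varepsilon^2$ when $\tau$ is small in terms of $\varepsilon$ and $d$ is large. By~\eqref{eq:error}, $\log k_\varepsilon>\frac n4\log(1/\eta)\ge c_\varepsilon d^{1/3}\log d$.

\medskip
\noindent\textbf{The upper bound.}
Now take $\Omega=B_1$. We use the classical operator
\[
\mathcal D\coloneqq-\nabla\cdot\bigl((I-xx^\top)\nabla\bigr)=-\Delta+(x\cdot\nabla)(x\cdot\nabla+d).
\]
It is symmetric on $C^\infty(\overline{B_1})$, because $(I-xx^\top)x=0$ on the boundary. It preserves the space $\mathcal P_j$ of polynomials of degree at most $j$, and acts on $\mathcal P_j$ as $j(j+d)$ modulo $\mathcal P_{j-1}$. So it equals $j(j+d)$ on the orthogonal complement of $\mathcal P_{j-1}$ in $\mathcal P_j$.

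Let $p_j$ be the component of $\varphi_1$ in this complement. Since $(x\cdot\nabla\varphi_1,\varphi_1)=-d/2$, we have $\|x\cdot\nabla\varphi_1\|\ge d/2$. Therefore
\[
\sum_jj(j+d)\|p_j\|^2=(\mathcal D\varphi_1,\varphi_1)=\|\nabla\varphi_1\|^2-\|x\cdot\nabla\varphi_1\|^2\le\kappa-\frac{d^2}4\le Cd^{4/3}.
\]
Thus $\varphi_1$ is within $\varepsilon/2$ of a polynomial of degree at most $n=\lceil C\varepsilon^{-2}d^{1/3}\rceil$.

The homogeneous polynomials of degree $n$ have a basis of the form $(w_j\cdot x)^n$, with at most $d^n$ elements. Differentiating shows that the lower powers of the same linear forms span the homogeneous polynomials of each lower degree. Hence $\mathcal P_n\subseteq\CN_{d^n}$, which proves the upper bound.

Finally, replace each $w_j\cdot x$ by $\sin(t\,w_j\cdot x)/t$ with $t$ small. This changes the polynomial by less than $\varepsilon/2$ and produces a cosine network of width at most $(n+1)d^n$.
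\end{proof}

\subsection{The Hypercube}

On a box in any dimension, let $\CZ_k$ be the set of $L^2$ functions $Z$ with the following property: there are vectors $w_1,\dots,w_k$ such that $Q(\partial)Z=0$ for every homogeneous polynomial $Q$ of positive degree that vanishes at all of them. By Lemma~\ref{lem:ann}, $\CZ_k$ contains every $N\in\CN_k$, and also $\partial_iN$ when $N\in H^1$. The property is preserved by restriction to a smaller box and by translating and rescaling the coordinates. It is also preserved by integrating out one coordinate against a bounded weight; one deletes that coordinate from each $w_j$.

\begin{lemma}\label{lem:cube}
For every $d\ge1$, every $Z\in\CZ_k$ on $(0,1)^d$, and every $\ell$,
\[
|(S_\ell,Z)|\le\sqrt{2k}\,e^{-d/36}\|S_\ell\|\|Z\|.
\]
\end{lemma}

\begin{proof}
The nodal domains of $S_\ell$ are boxes, and on each of them $S_\ell$ is a rescaled copy of $\pm S_{(1,\dots,1)}$. By summing over the boxes with the Cauchy--Schwarz inequality, it suffices to treat $\ell=(1,\dots,1)$.

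\medskip
\noindent\textbf{A decomposition in one variable.}
On $(0,1)$, let
\[
s(t)=\sqrt2\sin(\pi t),\qquad q(t)=\frac{\sin(2\pi t)}{2\pi}-\frac{\sin(4\pi t)}{4\pi}.
\]
Both $q$ and $q'$ vanish at the endpoints, and
\[
\|q'\|=1,\qquad\|q\|^2=\frac5{32\pi^2},\qquad\|q''\|^2=10\pi^2,\qquad a\coloneqq(s,q')=-\frac{8\sqrt2}{15\pi}.
\]
Note that $1/18<a^2<1/17$. Put $b=\sqrt{1-a^2}$ and $p=(s-aq')/b$. Then $p\in H_0^1(0,1)$, $\|p\|=1$, and $s=bp+aq'$.

The four functions $p,p',q,q'$ are pairwise orthogonal. Indeed, $p$ and $q'$ are even about $1/2$, while $p'$ and $q$ are odd, and $(p',q)=-(p,q')=0$. Since $(s',q'')=\pi^2a$, we also have
\[
\|p'\|^2\|q\|^2=\frac{5(1+8a^2)}{32(1-a^2)}<1.
\]

\medskip
\noindent\textbf{A rank bound.}
For $I,J\subseteq\{1,\dots,d\}$, let $\partial_I=\prod_{i\in I}\partial_i$ and $\psi_J=\prod_{i\in J}q(x_i)\prod_{i\notin J}p(x_i)$. The functions $\partial_I\psi_J$ are pairwise orthogonal. When $|I|=|J|$, their norms are $(\|p'\|\|q\|)^{|I\setminus J|}\le1$. For $0\le n\le d$, define the matrix
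\[
Y_n\coloneqq\bigl((Z,\partial_I\psi_J)\bigr)_{|I|=|J|=n}.
\]
Bessel's inequality gives $\sum_n\|Y_n\|_{\mathrm{HS}}^2\le\|Z\|^2$.

Each $Y_n$ has rank at most $k$. This is clear for $n=0$. For $n\ge1$, suppose that $(y_I)_{|I|=n}$ satisfies the $k$ linear conditions $\sum_Iy_I\prod_{i\in I}(w_j)_i=0$. Then $\sum_Iy_I\partial_IZ=0$. Approximating $p$ and $q$ in $H^1(0,1)$ by compactly supported smooth functions gives $\sum_Iy_I(Z,\partial_I\psi_J)=0$ for all $J$. Thus the left kernel of $Y_n$ has codimension at most $k$. In particular, $|\tr Y_n|\le\sqrt k\,\|Y_n\|_{\mathrm{HS}}$.

Expanding the product gives $\prod_is(x_i)=\sum_Ia^{|I|}b^{d-|I|}\partial_I\psi_I$. Therefore
\[
\Bigl|\Bigl(\prod_is(x_i),Z\Bigr)\Bigr|^2=\Bigl|\sum_{n=0}^da^nb^{d-n}\tr Y_n\Bigr|^2
\le k\|Z\|^2\sum_{n=0}^da^{2n}b^{2(d-n)}\le2k\,b^{2d}\|Z\|^2.
\]
The lemma follows from $b^{2d}\le e^{-d/18}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cube}}]
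\noindent(1).
Lemma~\ref{lem:cube} gives the $L^2$ bound. The derivative $\partial_iS_\ell$ is a multiple of $\cos(\pi\ell_ix_i)$ times a product of sines in the other variables. Apply Lemma~\ref{lem:cube} in dimension $d-1$ to $Z=\int_0^1\partial_iN\cos(\pi\ell_ix_i)\dd x_i$. This gives
\[
|(\partial_iS_\ell,\partial_iN)|\le\sqrt{2k}\,e^{-(d-1)/36}\|\partial_iS_\ell\|\|\partial_iN\|.
\]
Now sum over $i$ and use $2e^{1/18}\le3$.

\medskip
\noindent(2).
We have $\|S_\ell\|_{H^1}\le2^{-d/2}(1+\pi^2|\ell|^2)$. Part~(1) therefore gives
\begin{equation}\label{eq:allbarron}
|(g,N)_{H^1}|\le\sqrt{3k}\,e^{-d/36}\,2^{-d/2}\|g\|_{\CB_s^2}\|N\|_{H^1}\qquad\text{for all }g\in\CB_s^2.
\end{equation}
Put $\alpha_*=a_-/a_+^2$ and $\beta=(1-a_-^2/a_+^2)^{1/2}$. Theorems~3.2 and~3.5 of~\cite{CH25} provide functions $u_0=0,u_1,u_2,\dots$ such that $\|u-u_t\|_{H^1}\le\beta^t\|u\|_{H^1}$ and
\[
\|u_{t+1}\|_{\CB_s^2}\le\Bigl(\frac{1+\pi}\pi\alpha_*\ell_Ad^2+\alpha_*\ell_c+1\Bigr)\|u_t\|_{\CB_s^2}+\frac{\alpha_*}2\|f\|_{\CB_s^0}.
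\]
The factor in parentheses is at most $Kd^2$, where $K\ge1$ depends only on the stated bounds. Since $\|f\|_{H^{-1}}\le a_+\|u\|_{H^1}$ and $\alpha_*a_+\le1$, we obtain
\[
2^{-d/2}\|u_T\|_{\CB_s^2}\le\Gamma T(Kd^2)^T\|u\|_{H^1}.
\]
Choose $T=\lfloor d/(200\log(Kd^2))\rfloor$, and apply~\eqref{eq:allbarron} to $u_T$. Each of $k$, $\Gamma$ and $(Kd^2)^T$ is at most $e^{d/200}$. Hence, for $N\ne0$,
\[
\frac{|(u,N)_{H^1}|}{\|u\|_{H^1}\|N\|_{H^1}}\le\beta^T+\sqrt3\,T\,e^{d/80-d/36}\le C_1e^{-c_1d/\log d}.
\]
The error bound follows in the same way as~\eqref{eq:error}.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:conclusion}

On every convex domain in John position, the bottom of the Dirichlet spectrum is asymptotically orthogonal to all two-layer networks of polynomial width. The ground state of the Laplacian involves neither variable coefficients nor a forcing term, so the difficulty comes from the boundary condition. It affects every method whose trial functions are plain two-layer networks, whatever loss function or training algorithm is used.

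Three questions remain. First, Theorem~\ref{thm:main} says nothing about domains so thin that $\kappa$ stays bounded, and we do not know whether a superpolynomial bound holds for all convex domains in every position. Second, our general lower bound for $\log k$ has the power $\kappa^{1/12}$, while the ball shows that the power cannot exceed $\kappa^{1/6}$. Third, it is open whether all higher eigenfunctions of a domain in John position are hard to approximate. A proof would have to use more than the Rayleigh quotient: on the unit ball, $1-|x|^2$ has Rayleigh quotient $(2+o(1))\lambda_1$ and belongs to $\CN_d$.

\appendix

\section{Omitted Proofs in Section~\ref{sec:setting}}\label{sec:app}

\subsection{Proof of Corollary~\ref{cor:pde}}

The Dirichlet heat kernel is bounded by the heat kernel of $\R^d$. Taking the trace and using $|\Omega|=1$ gives $e^{-\lambda_1t}\le(4\pi t)^{-d/2}$. With $t=e/(4\pi)$ we get $\lambda_1\ge2d$, and hence $\kappa\ge2d/9$. We claim that in all four cases $u$ is an $\eta$-ground state with $\eta=C_0d^{-\alpha}$, for an absolute constant $C_0\ge4$.

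\medskip
\noindent(1).
Cheng and Yang~\cite{CY07} proved that the Dirichlet eigenvalues of a bounded domain in $\R^d$ satisfy $\lambda_{j+1}\le(1+4/d)j^{2/d}\lambda_1$ for all $j\ge1$. The Rayleigh quotient on $E$ is therefore at most $(1+4/d)\exp(2d^{-\alpha})\lambda_1\le(1+Cd^{-\alpha})\lambda_1$.

\medskip
\noindent(2).
Let $M_j$ be the $j$-th moment of the spectral measure of $f$ for the operator $-\Delta+V$. By the Cauchy--Schwarz inequality, $M_{-1}/M_{-2}\le M_0/M_{-1}\le M_1/M_0$. Hence
\[
\frac{\|\nabla u\|^2}{\|u\|^2}\le\frac{M_{-1}}{M_{-2}}\le\frac{M_1}{M_0}\le\frac{\|\nabla f\|^2}{\|f\|^2}+d^{1-\alpha}.
\]
The claim follows from~(1) and $d^{1-\alpha}\le d^{-\alpha}\lambda_1$.

\medskip
\noindent(3).
Using $\varphi_1$ as a trial function gives $\|\nabla u\|^2\le(\lambda_1+d^{1-\alpha})\|u\|^2$.

\medskip
\noindent(4).
Write $u(t)$ for the solution. By the spectral theorem, its Rayleigh quotient $R(t)=-\frac{\mathrm d}{\mathrm dt}\log\|u(t)\|$ is nonincreasing. Since $\|u(0)\|=1$,
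\[
e^{-tR(t)}\ge\|u(t)\|\ge e^{-\lambda_1t}(1,\varphi_1)\ge\frac{e^{-\lambda_1t}}{\|\varphi_1\|_{L^\infty}}.
\]
The heat kernel bound gives $\|\varphi_1\|_{L^\infty}\le e^{\lambda_1\tau}(8\pi\tau)^{-d/4}$ for every $\tau>0$. Taking $\tau=1/(8\pi)$ yields $R(t)\le(1+1/(8\pi t))\lambda_1$. This proves the claim.

\medskip
Note that $\eta\ge\kappa^{-1/3}$. If $d^\alpha\ge C_0^2$, then also $\eta\le1/4$ and $\log(1/\eta)\ge\frac\alpha2\log d$. Theorem~\ref{thm:main} then gives
\[
\Cor_k(u)\le Cd^{-\alpha/4}+\frac C{\alpha\log d}\le\frac C{\alpha\log d}.
\]
If $d^\alpha<C_0^2$, the assertion is trivial because $\alpha\log d\le2\log C_0$.\qed

\subsection{Proof of Corollary~\ref{cor:barron}}

The domain contains a cube of side $2/(3\sqrt d)$, so $\|\varphi_1\|_{\CB^2(\Omega)}=1+\lambda_1\le Cd^2$. Take $g=\varphi_1$ and $k=\lfloor\exp(d^{1/12})\rfloor$. By Corollary~\ref{cor:pde} with $\alpha=1/3$ and by~\eqref{eq:error}, the approximation error is at least $1/2$ for large $d$. Hence $M\ge\sqrt k/(Cd^2)\ge\exp(d^{1/12}/3)$ for large $d$.\qed

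\subsection{The Construction in Remark~\ref{rem:cube}}\label{sec:deep}

Let $0<\varepsilon<1$ and $\tau=\varepsilon/d$. Put $s(t)=\sqrt2\sin(\pi t)$ and $\tilde s=\max\{s,\tau\}$ on $[0,1]$. Since $0\le s\le\tilde s$,
\[
\Bigl\|\prod_i\tilde s(x_i)-\varphi_1\Bigr\|^2\le\|\tilde s\|^{2d}-1\le(1+\tau^2)^d-1\le C\varepsilon^2.
\]
The function $\log\tilde s$ has Lipschitz constant at most $5/\tau$. It is therefore within $\tau$ of a continuous piecewise linear function $g$ with $\mathcal O(\tau^{-2})$ pieces. One hidden layer with $\mathcal O(d^3/\varepsilon^2)$ neurons computes $\sum_ig(x_i)$.

This sum ranges over an interval of length $\mathcal O(d\log(2d/\varepsilon))$. On that interval, a second hidden layer with $\mathcal O(\varepsilon^{-1}d\log(2d/\varepsilon))$ neurons interpolates the exponential function with relative error $\varepsilon$. The output equals $(1+\mathcal O(\varepsilon))\prod_i\tilde s(x_i)$ pointwise, so it is within $C\varepsilon$ of $\varphi_1$ in $L^2$. Rescaling $\varepsilon$ completes the construction.

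\end{document}
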